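# Newton's Method for Nonlinear Inequalities: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

*Abstract.* Daniel proved that a Newton method for $f(x)\le 0$, $g(x)=0$ converges quadratically when the derivatives are Lipschitz, $g'$ has full row rank at every iterate, the first linearized system is solvable with sufficient slack, and the first step is short. We give a short proof based on one separating hyperplane and the mean value theorem. The constants are explicit, and the rank condition is needed only at the starting point.

## 1. Introduction

In [Daniel (1973b)], a theorem of Kantorovich type was proved for the Newton method of [Robinson (1972)], which repeatedly projects the current point onto the solution set of the linearized constraints; a related method appears in [Pshenichnyi (1970)]. Robinson required the first linearized system to be solvable for every right-hand side. Daniel replaced this by a rank condition and the existence of one sufficiently strict solution. His proof bounds the steps by a perturbation theorem for linear inequalities from [Daniel (1973a)], constructs solutions of the later linearized systems by perturbing a pseudo-inverse, and couples the two arguments in an induction.

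The later work closest to ours is [Burke and Ferris (1995)]. There duality is used to bound the Newton step by a multiple of the residual in some neighborhood of a regular point; see also the stability theory of [Robinson (1976)]. The Kantorovich-type theorems of [Li and Ng (2007)] and [Ferreira, Gonçalves, and Oliveira (2013)] assume such a bound on a ball large enough to hold the iterates, and make it explicit under Robinson's condition. To deduce Daniel's theorem from them, one must still show that his hypotheses give the bound with a suitable radius and constant.

We too bound the step by duality, and our final induction is the customary one. The simplification lies in a direct estimate, Proposition (3.6): *a normalized combination of the constraints has a large gradient wherever it is violated near the starting point.* This gives the existence and the length of each step at once. No solution of a perturbed system has to be constructed, and we need no perturbation theorem, pseudo-inverse, or majorizing function.

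The problem is to solve

$$
f(x)\le 0,\qquad g(x)=0, \tag{1.1}
$$

where $f:\mathbb R^N\to\mathbb R^m$ and $g:\mathbb R^N\to\mathbb R^r$ are continuously differentiable. Vector inequalities hold componentwise. Vectors carry the Euclidean norm and matrices the induced norm.

Section 2 gives the algorithm, the hypotheses, and the usual bound on the residual. Section 3 deals with the linearized constraints, and Section 4 proves the theorem and compares its statement with Daniel's.

## 2. The Algorithm and the Hypotheses

Starting from $x_0$, the method takes as $x_{n+1}$ the point nearest to $x_n$ in the set $S_n$ of all $x$ with

$$
f(x_n)+f'(x_n)(x-x_n)\le 0,\qquad g(x_n)+g'(x_n)(x-x_n)=0. \tag{2.1}
$$

This set is closed and convex, so $x_{n+1}$ is well defined whenever $S_n$ is nonempty.

We make three assumptions. The first is that for some $\hat x_0$ in $S_0$ and some vector $p$ with positive components,

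$$
f(x_0)+f'(x_0)(\hat x_0-x_0)\le -p. \tag{2.2}
$$

In particular $x_1$ exists. We write

$$
\delta=\|x_1-x_0\|,\qquad d=\|\hat x_0-x_0\|,\qquad \rho=\min_i p_i,\qquad M=\|f'(x_0)\|,
$$

and note that $\delta\le d$ by the choice of $x_1$. The second assumption is that $g'(x_0)$ has full row rank; that is, for some $\beta>0$,

$$
\|v\|\le\beta\,\|v^Tg'(x_0)\|\quad\text{for all } v. \tag{2.3}
$$

The third is that for some $L>0$ and all $x,y$ in the closed ball $D$ with center $x_0$ and radius $2\delta$,

$$
\|f'(x)-f'(y)\|\le L\|x-y\|,\qquad \|g'(x)-g'(y)\|\le L\|x-y\|. \tag{2.4}
$$

Section 2 of [Daniel (1973b)] records a referee's suggestion to divide the constraints into a class satisfying Robinson's condition and a class that holds throughout a ball. Daniel set this aside because the classes are hard to choose. A division in the same spirit becomes automatic if one sorts combinations of the constraints. By a *combination* we mean a real-valued function

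$$
\varphi=u^Tf+v^Tg,\qquad u\ge 0,\quad \|u\|+\|v\|=1. \tag{2.5}
$$

By Eq. (2.4), its derivative $\varphi'$ has Lipschitz constant $L$ on $D$.

Suppose that the consecutive iterates $x_{n-1}$ and $x_n$ lie in $D$. Since $x_n$ is in $S_{n-1}$ and $u\ge0$, we have $\varphi(x_{n-1})+\varphi'(x_{n-1})(x_n-x_{n-1})\le 0$. By Taylor's formula, the left side differs from $\varphi(x_n)$ by at most $\frac12L\|x_n-x_{n-1}\|^2$. This proves

(2.6) **Proposition.** If Eq. (2.4) holds and the iterates $x_{n-1}$ and $x_n$ lie in $D$, then $\varphi(x_n)\le\frac12L\|x_n-x_{n-1}\|^2$ for every combination $\varphi$.

## 3. The Solvability of the Linearized Constraints

We first show that Eq. (2.1) can be tested one combination at a time. This is a form of classical minimum-norm duality; see [Luenberger (1969)].

Let $s\ge0$, and suppose that no point of $S_n$ lies within distance $s$ of $x_n$. Then the compact convex set

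$$
C=\{(f(x_n)+f'(x_n)h,\; g(x_n)+g'(x_n)h):\ \|h\|\le s\}
$$

is disjoint from the closed convex cone $K=\{(y,0):y\le0\}$. Hence some linear functional $(u,v)$, scaled so that $\|u\|+\|v\|=1$, has a minimum on $C$ strictly greater than its supremum on $K$. That supremum is finite, which forces $u\ge0$ and makes the supremum zero. The minimum on $C$ is $\varphi(x_n)-s\|\varphi'(x_n)\|$, where $\varphi=u^Tf+v^Tg$, so this number is positive. Taking the contrapositive, we obtain

(3.1) **Proposition.** If $s\ge 0$ and $\varphi(x_n)\le s\|\varphi'(x_n)\|$ for every combination $\varphi$, then $x_{n+1}$ exists and $\|x_{n+1}-x_n\|\le s$.

Only a combination that is positive at $x_n$ can fail this test, so only for these do we need a lower bound on the gradient. Define

$$
\kappa=\beta+3(1+\beta M)\frac d\rho,\qquad t=\kappa L\delta. \tag{3.2}
$$

Let $\varphi$ be a combination with $\varphi(z)>0$ at a point $z$ of $D$, and put $\mu=\|\varphi'(z)\|+4L\delta$. As $D$ has diameter $4\delta$, we have $\|\varphi'\|\le\mu$ throughout $D$. The mean value theorem then gives

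$$
-\varphi(x_0)\le\varphi(z)-\varphi(x_0)\le2\delta\mu\le 2d\mu. \tag{3.3}
$$

The slack now bounds $u$. Since $u\ge0$ and $\hat x_0$ is in $S_0$, Eqs. (2.2) and (3.3) give

$$
\rho\|u\|\le u^Tp\le-\varphi(x_0)-\varphi'(x_0)(\hat x_0-x_0)\le3d\mu. \tag{3.4}
$$

The rank condition bounds $v$. Since $v^Tg'(x_0)=\varphi'(x_0)-u^Tf'(x_0)$, Eq. (2.3) gives

$$
\|v\|\le\beta(\mu+M\|u\|). \tag{3.5}
$$

Therefore

$$
1=\|u\|+\|v\|\le\beta\mu+(1+\beta M)\|u\|\le\kappa\mu=\kappa\|\varphi'(z)\|+4t,
$$

and we have shown

(3.6) **Proposition.** Let Eqs. (2.2), (2.3), and (2.4) hold, and let $t\le\frac18$. If a combination $\varphi$ is positive at a point $z$ of $D$, then $\|\varphi'(z)\|\ge1/(2\kappa)$.

## 4. The Convergence Theorem

One induction completes the argument.

(4.1) **Theorem.** Let Eqs. (2.2), (2.3), and (2.4) hold. Put $\varepsilon=1/(16\beta L)$ and $c_0=48L(1+\beta M)$, and suppose that

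$$
\|x_1-x_0\|\le\varepsilon,\qquad \min_ip_i\ge c_0\|x_1-x_0\|\,\|\hat x_0-x_0\|. \tag{4.2}
$$

Then the number $t$ of Eq. (3.2) is at most $\frac18$, all the iterates exist, and they converge to a solution $x^*$ of Eq. (1.1). For all $n\ge0$,

$$
\|x_{n+1}-x_n\|\le t^{2^n-1}\|x_1-x_0\|, \tag{4.3}
$$

$$
\|x_n-x^*\|\le\frac{t^{2^n-1}}{1-t}\|x_1-x_0\|\le10\,\|x_1-x_0\|\left(\tfrac18\right)^{2^n}. \tag{4.4}
$$

*Proof.* If $\delta=0$, then $x_0$ solves Eq. (1.1) and the sequence is constant, so let $\delta>0$. By Eq. (4.2),

$$
t=\beta L\delta+3(1+\beta M)L\delta d/\rho\le\tfrac1{16}+\tfrac1{16}.
$$

Eq. (4.3) is trivial for $n=0$. Let $n\ge1$, and suppose that $x_1,\dots,x_n$ exist and that Eq. (4.3) holds for the indices below $n$. The lengths of these steps sum to at most $\delta/(1-t)\le2\delta$, so $x_{n-1}$ and $x_n$ lie in $D$. Put $s=\kappa L\|x_n-x_{n-1}\|^2$. For a combination with $\varphi(x_n)>0$, Propositions (2.6) and (3.6) give

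$$
\varphi(x_n)\le\frac{s}{2\kappa}\le s\|\varphi'(x_n)\|,
$$

while for every other combination $\varphi(x_n)\le0\le s\|\varphi'(x_n)\|$. By Proposition (3.1), $x_{n+1}$ exists and

$$
\|x_{n+1}-x_n\|\le\kappa L\|x_n-x_{n-1}\|^2\le\kappa L\,t^{2^n-2}\delta^2=t^{2^n-1}\delta .
$$

This completes the induction.

By Eq. (4.3), the lengths of all the steps from $x_n$ onward sum to at most $t^{2^n-1}\delta/(1-t)$. Hence the iterates have a limit $x^*$ satisfying Eq. (4.4). Setting $x=x_{n+1}$ in Eq. (2.1) and letting $n\to\infty$ gives $f(x^*)\le0$ and $g(x^*)=0$. Q.E.D.

*Remark 1.* The hypotheses are weaker in form than those of Theorem (4.1) of [Daniel (1973b)]. His condition on $p$ has $1+\|\hat x_0-x_0\|$ in place of $\|\hat x_0-x_0\|$. He also assumes full row rank of $g'(x_n)$ for every $n$, and acknowledges that this is hard to check in advance. Here it is a consequence, because $\|v^Tg'(x)\|\ge(\beta^{-1}-2L\delta)\|v\|\ge 7\|v\|/(8\beta)$ on $D$. Our proof is also unchanged if $D$ is given the smaller radius $\delta/(1-t)$, so the Lipschitz condition is needed only on that ball.

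*Remark 2.* Daniel's conclusions are convergence to a solution, an error bound $cq^{2^n}$ with $q<1$, and Eq. (4.3). He writes the last with $t$ replaced by $\bar cL\delta(1+B)$, where $B=\|x_0\|+2\delta$ and $\bar c$ is an unspecified constant depending on $f'(x_0)$, $g'(x_0)$, and $p$. Our explicit estimate can be put in that form by means of the bound of [Hoffman (1952)], which serves only for this comparison. It states that for fixed matrices $A$ and $G$ there is a constant $H$ such that, whenever $Ax\le b$, $Gx=e$ is solvable, every $y$ lies within $H(\|(Ay-b)^+\|+\|Gy-e\|)$ of a solution; the superscript $+$ denotes the positive part.

Choose $\hat x_0$ as near to $x_0$ as Eq. (2.2) permits, which preserves Eq. (4.2). Hoffman's bound with $A=f'(x_0)$, $G=g'(x_0)$, and $y=x_1$ gives $d\le\delta+H\|p\|$. Hence $t\le\bar cL\delta(1+B)$ with $\bar c=\beta+3(1+\beta M)(1+H\|p\|)/\rho$.
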